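\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Competitive Ratios for Cache Updating Under Timestomping, Up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that keeps a user fresh over $T$ time slots using $T_1$ direct updates and $T_2$ updates to a cache. An oblivious timestomping adversary decides when the cached packet reaches the user, and can make the user accept it even if it is stale. Banerjee, Kaswan and Ulukus gave a policy for this system with a competitive ratio guarantee between $\rho$ and $2\rho$, where $\rho$ is an explicit parameter of order $T_2/T_1$, and a lower bound that does not exceed a constant. We determine the optimal competitive ratio up to an absolute additive constant whenever $T_1\geq1$, $T_2\geq3(T_1+1)$ and $T_1+T_2<T$. We do so for deterministic and for randomized policies, with and without feedback about the past actions of the adversary. Without feedback, a deterministic periodic policy is $(\frac12\sqrt{\rho}+8)$-competitive, and the optimal ratio has order $\min\{T_1,\sqrt{\rho}\}$. With feedback, it has order $\min\{T_1,\ln\rho\}$. If in addition $T_1\geq\ln^2\rho$, the optimal ratio with feedback is $\frac14\ln\rho+O(1)$ for randomized policies and $\frac14\ln\rho+\frac12\ln\ln\rho+O(1)$ for deterministic policies.
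\end{abstract}

\section{Introduction}
A cache gives a source an inexpensive way to reach a user. When the content changes over time, the quality of this service is measured by the age of information, i.e., the time since the packet held by the user was generated, see \cite{survey}. The user judges freshness from timestamps. An adversary on the cache to user link can therefore withhold fresh packets, and it can also pass off old packets as new ones by rewriting their timestamps. The second attack is called timestomping.

We work with the model of \cite{source}, in which the source has $T_1$ secure direct updates and $T_2\gg T_1$ cache updates to spend over $T$ slots. If the source knew the actions of the adversary in advance, it would concentrate the direct updates in the periods during which the cache is cut off. The competitive ratio measures the cost of not knowing these periods.

Timestomping has been analyzed in gossip networks in \cite{gossip1,gossip2}. Competitive analysis of age has been carried out for multi-user scheduling over adversarial channels \cite{fundamental}, for a single link with a price per transmission \cite{tseng,liu,hsu}, and for energy harvesting sources, where a logarithmic ratio arises \cite{lin}. These models do not have a budgeted secure link next to a compromised one, and their guarantees do not carry over to our problem.

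The closest work is \cite{source}, whose bounds are, to our knowledge, the best available for this problem. Its Theorem~1 gives a deterministic policy with competitive ratio at most
\begin{align}\label{eq:old}
R=\frac{1+T_1+T}{1+T_1+T_2+T}\left(1+\frac{T_2}{T_1+1}\right),
\end{align}
which is linear in $T_2/T_1$. The lower bound in \cite{source} comes from an adversary that tosses fair coins, and such a bound cannot exceed a constant; see the remark after Lemma~\ref{lem:opt}.

In this paper, we close this gap up to an absolute additive constant for $T_1\geq1$ and $T_2\geq3(T_1+1)$. Our bounds use a parameter $\rho\in[R/2,R)$. The online policies of \cite{source} do not observe the adversary. Within this class, we reduce the guarantee from $R$ to $\frac12\sqrt\rho+8$, and show that $\frac12\sqrt\rho-O(1)$ is unavoidable when $T_1\geq\rho$, even with randomization. If the source observes the past actions of the adversary, we reduce the guarantee to $O(\ln\rho)$. Theorem~\ref{thm:main} gives matching upper and lower bounds for every $T_1$. The additive constants are explicit without feedback. With feedback they are large, and we do not optimize them.

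Several of our tools are classical. Geometric thresholds with a random offset come from linear search and online bidding \cite{beck,doubling}, and the randomized lower bounds average over inputs as in Yao's principle \cite{yao}. Spending a budget during one outage of unknown length resembles resource allocation under horizon uncertainty, where a logarithmic loss also appears \cite{horizon}. Here, the adversary can create any number of outages of arbitrary lengths, and we use this freedom to separate deterministic from randomized policies.

\section{System Model and Problem Formulation}
The slots are $t=1,\ldots,T$. Initially, the cache and the user hold a packet generated at time $0$. In each slot, the source stays idle, sends a fresh packet to the user (a direct update), or sends one to the cache (a cache update). A schedule is feasible if it has at most $T_1$ direct updates, at most $T_2$ cache updates, and a cache update between any two direct updates. The last requirement is taken from \cite{source}. All our proofs remain valid if it is dropped. Throughout, we assume
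\begin{align}\label{eq:assume}
T_1\geq1,\qquad T_2\geq3(T_1+1),\qquad T_1+T_2<T.
\end{align}

The adversary knows the policy, but not its random choices, and fixes $\sigma\in\{0,1\}^T$ in advance. If there is a direct update in slot $t$, the user accepts it. Otherwise, if $\sigma(t)=1$, the cached packet is forwarded with timestamp $t$ and the user accepts it, whatever its true age. A packet can be cached and forwarded in the same slot. In the remaining case, the user keeps its packet.

Let $u(t)$ be the true generation time of the packet held by the user at the start of slot $t$, and let $v(t)=t-u(t)$. Transmissions in slot $T$ have no effect, and we ignore them. The cost and the competitive ratio of a policy $\pi$ are
\begin{align}
W^{\pi,\sigma}=2\sum_{t=1}^T\E[v(t)],\qquad c^\pi=\sup_\sigma\frac{W^{\pi,\sigma}}{W^{o,\sigma}},
\end{align}
where $o$ is the best feasible schedule for $\sigma$. The cost is $2T$ times the average age, so $c^\pi$ is the ratio used in \cite{source}. We drop $\sigma$ from the notation when it is fixed.

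A policy is \emph{blind} if its schedule does not depend on $\sigma$. It is \emph{causal} if its action in slot $t$ depends on $\sigma$ only through $\sigma(1),\ldots,\sigma(t-1)$. We write $c_1,c_2,c_3,c_4$ for the infimum of $c^\pi$ over deterministic blind, randomized blind, deterministic causal and randomized causal policies, respectively.

Let $n=T_1+1$, $N=T_1+T_2+1$, $D=\lfloor T/N\rfloor+1$, and
\begin{align}
W_0=2DT-ND(D-1),\qquad \rho=\frac{T^2}{nW_0}.
\end{align}
For integers $y_1,\ldots,y_N$ with sum $T$, we have
\begin{align}\label{eq:ident}
\sum_j y_j(y_j+1)=W_0+\sum_j(y_j-D+1)(y_j-D).
\end{align}
Thus, $W_0$ is the minimum of the left hand side, attained when every $y_j$ is $D-1$ or $D$. If $y=T/N\geq1$ has fractional part $\delta$, then $W_0/N=y^2+y+\delta(1-\delta)$. Hence, $T(T/N+1)\leq W_0\leq2T^2/N$, which gives
\begin{align}\label{eq:basic}
2T\leq DT\leq W_0,\quad nD\leq\frac T\rho,\quad nD^2\leq\frac{W_0}\rho.
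\end{align}
Since $R=(T^2/n+T)/(T^2/N+T)$, it also gives $2\leq\frac N{2n}\leq\rho<R\leq\frac Nn$. If $N$ divides $T$, then $R-\rho\leq\frac12$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $x_+=\max\{x,0\}$.

\section{Algorithms and Analysis}
All our policies have the same form. Let $w=\lceil T/(T_2+1)\rceil\geq2$. The source updates the cache in the slots $w,2w,\ldots$ below $T$. A \emph{request rule} selects a set $\mathcal R$ of at most $n-1$ real times in $(0,T)$. In a slot $s\equiv-1\pmod w$, the source sends a direct update if $\mathcal R$ meets $[s-w,s)$. This schedule is feasible. It is causal if the requests up to any time $x$ depend only on the values $\sigma(t)$ with $t\leq x$. We use periodic requests for blind policies and geometric thresholds for causal policies.

To state the result, let
\begin{align}
\lambda=\frac n{\sqrt\rho},\qquad h=\frac{\ln\rho}{2n},\qquad M=\min\{n,\ln\rho\}.
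\end{align}
Let $f(x)=x^2-x^3/3$ for $0\leq x\leq1$ and $f(x)=x-1/3$ for $x\geq1$, and define
\begin{align}
F_1&=\max_{j\in\{1,2,\ldots\}}\frac{nj}{j^2+\lambda^2},\\
F_2&=\max_{x>0}\frac{nf(x)}{x^2+\lambda^2},\\
F_3&=\left(n+\frac{\ln M}h\right)\tanh\frac h2,\\
F_4&=n\left(1-\frac{1-e^{-h}}h\right).
\end{align}
As $f(x)\leq\min\{x,x^2\}$, we have
\begin{align}\label{eq:Fbound}
F_1,F_2\leq\min\{n,\sqrt\rho/2\}.
\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $T,T_1,T_2$ satisfying \eqref{eq:assume},
\begin{align}
|c_i-F_i|\leq C,\qquad i=1,2,3,4.
\end{align}
For blind policies, $F_1-9\leq c_1\leq F_1+8\leq\frac12\sqrt\rho+8$ and $F_2-8\leq c_2\leq F_2+12$.
\end{theorem}

The upper bounds are Lemmas~\ref{lem:blindup}--\ref{lem:randup}, and the lower bounds are Lemmas~\ref{lem:blindlow}--\ref{lem:detlow}. First, we record what the formulas imply.

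\begin{corollary}
Under \eqref{eq:assume}, $c_1,c_2=\Theta(\min\{n,\sqrt\rho\})$ and $c_3,c_4=\Theta(\min\{n,\ln\rho\})$. If $n\geq\rho$, then $c_1$ and $c_2$ are both $\frac12\sqrt\rho+O(1)$. If $n\geq\ln^2\rho$, then
\begin{align}
c_3&=\tfrac14\ln\rho+\tfrac12\ln\ln\rho+O(1),\\
c_4&=\tfrac14\ln\rho+O(1).
\end{align}
\end{corollary}

\begin{Proof}
Taking $x=\max\{1,\lambda\}$ gives $F_2\geq\frac13\min\{n,\sqrt\rho\}$, and $F_2\geq\frac12\sqrt\rho-\frac16$ if $n\geq\rho$. The blind claims follow from \eqref{eq:Fbound} and $c_1\geq c_2\geq1$. The causal orders follow from \eqref{eq:kappa} below and $c_3\geq c_4\geq1$. If $n\geq\ln^2\rho$, then $M=\ln\rho$ and $nh^2\leq\frac14$, and we expand $F_3$ and $F_4$ around $h=0$.
\end{Proof}

\subsection{Reduction to Sums of Squares}
We call a slot $t<T$ with $\sigma(t)=1$ an \emph{opening}. The openings divide $[0,T]$ into \emph{gaps} of lengths $g_1,g_2,\ldots$. For a set $S$ of gaps, $g(S)$ is their total length. Given $\mathcal R$, we call time $0$, the openings and the requests \emph{cuts}. The cuts divide $[0,T]$ into \emph{pieces}. Let $z(x)$ be the distance from $x$ back to the latest cut. The sum of the squared lengths of the pieces is
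\begin{align}
Q=Q(\sigma,\mathcal R)=2\int_0^Tz(x)\,dx.
\end{align}
The next lemma relates $Q$ to the age. In particular, it shows that the stale packets forced on the user add only $O(W_0)$ to the cost of our policies.

\begin{lemma}\label{lem:impl}
A schedule with direct update slots $\mathcal D$ costs at least $Q(\sigma,\mathcal D)$. The schedule built from a request set $\mathcal R$ costs at most $Q(\sigma,\mathcal R)+\frac{16}3W_0$.
\end{lemma}

\begin{Proof}
The user accepts packets only at openings and in $\mathcal D$. Thus, a piece of length $y$ costs at least $y(y+1)$, which proves the first claim.

In the schedule built from $\mathcal R$, a packet accepted in slot $s$ was generated no earlier than $s-w+1$. Let $t>w$, let $x\in[t-w-1,t-w)$, and consider the cut $\tau=x-z(x)$. Unless $\tau=0$, the user accepts a packet in some slot of $[\tau,\tau+w]$, and this slot precedes $t$. Hence, $u(t)\geq\tau-w+1$, and $v(t)\leq z(x)+2w$. For $t\leq w$, we have $v(t)\leq w$. Integrating over $x$ and summing over $t$ bounds the cost by $Q+4wT$. Finally, $T_2+1\geq\frac34N$ gives $wT\leq T(\frac{4T}{3N}+1)\leq\frac43W_0$.
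\end{Proof}

For a fixed $\sigma$, let $k_i$ be the number of direct updates that the offline optimum places strictly inside gap $i$. We define
\begin{align}
Q_i=\frac{g_i^2}{k_i+1},\quad Q^o=\sum_iQ_i,\quad Q^+=\sum_{i:k_i\geq1}Q_i.
\end{align}

\begin{lemma}\label{lem:opt}
We have $Q^o\leq W^o$, $W_0\leq W^o$, and
\begin{align}
Q^++W_0\leq\big(1+\sqrt{8/\rho}\big)W^o.
\end{align}
\end{lemma}

\begin{Proof}
Let $x$ range over the lengths of the pieces formed by the openings and the optimal direct updates. Cauchy--Schwarz and Lemma~\ref{lem:impl} give $Q^o\leq\sum x^2\leq W^o$.

Call a slot a record if the user accepts in it a packet newer than all packets it has held before. Distinct records use distinct transmissions, so there are at most $N-1$ records. They divide $[0,T]$ into integer lengths $y_1,\ldots,y_N$, padded with zeros. Since $u(t)$ is at most the last record before $t$, or $0$ if there is none, $W^o\geq\sum_jy_j(y_j+1)$. By \eqref{eq:ident},
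\begin{align}
W^o-W_0\geq\sum_j(y_j-D)_+^2\geq\sum(x-D)_+^2\geq0.
\end{align}
The second step holds because every record is a cut and $(y-D)_+^2$ is superadditive.

The gaps with $k_i\geq1$ contain at most $2n$ pieces, whose total length is therefore at most $\sqrt{2nW^o}$. Summing $x^2\leq(x-D)_+^2+2Dx$ over these pieces gives $Q^+\leq W^o-W_0+\sqrt{8nD^2W^o}$. Now use $nD^2\leq W^o/\rho$.
\end{Proof}

For $\kappa>0$, we call gap $i$ \emph{$\kappa$-heavy} if $k_i\geq\kappa n$.

\begin{lemma}\label{lem:heavy}
If $S$ consists of all $\kappa$-heavy gaps and at most $p$ other gaps, then
\begin{align}
\kappa g(S)^2+\sum_{i\notin S}g_i^2\leq\big(\kappa(n+p)+1\big)Q^o.
\end{align}
If $p=0$, the left hand side is also at most $\kappa nQ^++Q^o$.
\end{lemma}

\begin{Proof}
We have $|S|\leq p+1/\kappa$, and Cauchy--Schwarz gives $g(S)^2\leq(n+|S|)\sum_{i\in S}Q_i$. For $i\notin S$, we have $g_i^2=Q_i+k_iQ_i$ with $k_i<\kappa n$. Both claims follow, the second because heavy gaps have $k_i\geq1$.
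\end{Proof}

\subsection{Average Age for Periodic Requests}
Let $L=T/n$ and $L'=T/(n-1)$, and note that $\lambda^2L^2=nW_0$. The policy $\pi_1$ makes requests at $L,2L,\ldots,(n-1)L$. The policy $\pi_2$ draws $U$ uniformly from $(0,1)$ and makes requests at $(j+U)L'$, $0\leq j\leq n-2$. For the analysis, define
\begin{align}\label{eq:Phi}
\Phi_\ell(g)=2\int_0^g\!\!\int_0^s\Big(1-\frac y\ell\Big)_+dy\,ds=\ell^2f(g/\ell).
\end{align}
As $f$ is convex and $f(0)=0$, the function $\Phi_\ell$ is superadditive, and $\Phi_\ell(g)/\ell$ is nonincreasing in $\ell$.

\begin{lemma}\label{lem:blindup}
We have $c^{\pi_1}\leq F_1+8$ and $c^{\pi_2}\leq F_2+12$.
\end{lemma}

\begin{Proof}
Let $\kappa=F_1/n$ for $\pi_1$, and $\kappa=F_2/(n-1)$ for $\pi_2$. We claim that any fixed set $S$ of gaps contributes at most $\kappa(g(S)^2+nW_0)$ to $\E[Q]$.

For $\pi_1$, write $g(S)=(j+\theta)L$ with $j$ an integer and $\theta\in[0,1]$. No piece is longer than $L$, so the contribution is at most $(j+\theta^2)L^2$. The function $j+\theta^2-\kappa((j+\theta)^2+\lambda^2)$ is convex in $\theta$, since $\kappa\leq1$. It is nonpositive at $\theta=0$ and $\theta=1$ by the definition of $F_1$, which proves the claim.

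For $\pi_2$, a subinterval of $[0,T]$ of length $y$ contains no request with probability $(1-y/L')_+$. Thus, the expected contribution is
\begin{align}
\sum_{i\in S}\Phi_{L'}(g_i)\leq\Phi_{L'}(g(S))\leq\frac n{n-1}\Phi_L(g(S)),
\end{align}
and the claim follows from the definition of $F_2$.

Now let $S$ be the set of $\kappa$-heavy gaps. Any other gap contributes at most $g_i^2$, so Lemma~\ref{lem:heavy} gives $\E[Q]\leq\kappa n(Q^++W_0)+Q^o$. By Lemmas~\ref{lem:impl} and~\ref{lem:opt}, the competitive ratio is at most $\kappa n(1+\sqrt{8/\rho})+\frac{19}3$. By \eqref{eq:Fbound}, $\kappa n=F_1\leq\sqrt\rho/2$ for $\pi_1$, and $\kappa n\leq\min\{F_2+2,\sqrt\rho\}$ for $\pi_2$.
\end{Proof}

\subsection{Average Age for Geometric Thresholds}\label{sec:geo}
Let $H=nh=\frac12\ln\rho$ and $b_0=\sqrt{nW_0}=Te^{-H}$. Define
\begin{align}
\kappa_3(x)=\tanh\frac x2,\qquad\kappa_4(x)=\int_0^1(1-e^{-xy})\,dy,
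\end{align}
so that $F_4=n\kappa_4(h)$. Both functions are increasing and concave, vanish at $0$, are at most $\min\{1,x/2\}$, and exceed $\frac15$ at $x=\frac12$. Since $M/n=\min\{1,2h\}$,
\begin{align}\label{eq:kappa}
M/5\leq n\kappa_i(h)\leq M,\qquad i=3,4.
\end{align}
If $M$ is below an absolute constant, then $F_3,F_4=O(1)$, and $1\leq c_4\leq c_3\leq c_1=O(1)$ by \eqref{eq:Fbound} and Lemma~\ref{lem:blindup}. Theorem~\ref{thm:main} then holds for $i=3,4$. In all proofs about causal policies, we therefore assume that $M$ exceeds a sufficiently large absolute constant.

Our two causal rules use the parameters
\begin{align}
r=\Big\lceil\frac{60n}M\Big\rceil,\quad\epsilon=\frac1r,\quad\eta=\frac H{n-r-2},\quad q=e^\eta.
\end{align}
Since $r+2\leq63n/M$, we have $h\leq\eta\leq h(1+O(1/M))$. For $\kappa=\kappa_i(\eta)$, concavity and \eqref{eq:kappa} give
\begin{align}\label{eq:par}
12\epsilon\leq\kappa,\qquad\kappa(n+r+1)=n\kappa_i(h)+O(1).
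\end{align}

For the deterministic rule, let $\beta_j=j\epsilon b_0$ for $0\leq j\leq r$, and $\beta_j=b_0q^{j-r}$ for $j\geq r$. After $j-1$ requests, the next one is made as soon as the current piece reaches length $\theta_j=\beta_j-\beta_{j-1}$. The thresholds are nondecreasing, as $q-1\geq\eta\geq\epsilon$. Making $m$ requests takes time at least $\beta_m$, and $\beta_{n-2}=T$, so the budget is respected.

\begin{lemma}\label{lem:detup}
We have $c_3\leq F_3+O(1)$.
\end{lemma}

\begin{Proof}
Let $\kappa=\kappa_3(\eta)=\frac{q-1}{q+1}$, and suppose that $m$ requests are made. The pieces ended by requests, which we call full, have lengths $\theta_1,\ldots,\theta_m$. All other pieces have length at most $\theta_{m+1}$.

If $m<r$, let $S$ be the set of $\frac\epsilon2$-heavy gaps. These contribute at most $\epsilon b_0g(S)\leq\frac\epsilon2(b_0^2+g(S)^2)$ to $Q$. Lemmas~\ref{lem:opt} and~\ref{lem:heavy} then give $Q\leq(\epsilon n+1)W^o\leq(\kappa n+1)W^o$.

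If $m\geq r$, let $b=\beta_m$. For $j>r$, we have $\theta_j^2=\kappa(\beta_j^2-\beta_{j-1}^2)$. Thus, the full pieces contribute $\epsilon b_0^2+\kappa(b^2-b_0^2)\leq\kappa b^2$. Call the $j$th full piece recent if $\beta_j>b/M$. There are at most $p=r+1+(\ln M)/\eta$ recent pieces, and their total length is at least $(1-1/M)b$.

Let $S$ consist of the $\kappa$-heavy gaps and the gaps that contain a recent piece. Let $X$ be the total length of the pieces in $S$ that are not full. Each of them has length at most
\begin{align}
\min\{X,(q-1)b\}&\leq\kappa X+(1-\kappa)(q-1)b\nonumber\\
&=\kappa(X+2b).
\end{align}
Therefore, $Q\leq\kappa(b+X)^2+\sum_{i\notin S}g_i^2$. Since $g(S)\geq(1-1/M)(b+X)$, Lemmas~\ref{lem:opt} and~\ref{lem:heavy} yield
\begin{align}\label{eq:detup}
Q\leq(1-1/M)^{-2}\big(\kappa(n+p)+1\big)W^o.
\end{align}
This bound covers the case $m<r$ as well. By \eqref{eq:par} and $\kappa/\eta\leq\kappa_3(h)/h$, we have $\kappa(n+p)\leq F_3+O(1)=O(M)$. Thus, the factor in \eqref{eq:detup} is at most $F_3+O(1)$, and Lemma~\ref{lem:impl} completes the proof.
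\end{Proof}

The randomized rule uses a clock that starts at $0$. If a gap begins when the clock reads $a$, the clock is frozen for the first $\epsilon a$ time units of the gap, or for the whole gap if it is shorter. It runs at unit speed for the rest of the gap. The clock is a deterministic, causal function of $\sigma$. The source draws $U$ uniformly from $(0,1)$, and makes a request when the clock first reaches each of the levels
\begin{align}
j\epsilon b_0\ \ (1\leq j\leq r),\qquad b_0q^{j+U}\ \ (j\geq0).
\end{align}
The clock never exceeds $T$, so there are at most $n-2$ requests.

\begin{lemma}\label{lem:randup}
We have $c_4\leq F_4+O(1)$.
\end{lemma}

\begin{Proof}
Let $\kappa=\kappa_4(\eta)$ and $n'=n+r$. Let $b>0$ be the final clock reading, and let $s_i\leq\epsilon b$ be the frozen time in gap $i$.

First, we bound the offline cost from below in terms of the clock. Let $\mu=b/n'$ and $\psi(g)=2\int_0^g\min\{y,\mu\}\,dy$. Then $Q_i+k_i\mu^2\geq\psi(g_i)$. Indeed, for $g_i\geq\mu$, this is $Q_i+(k_i+1)\mu^2\geq2\mu g_i$. For $g_i<\mu$, we have $\psi(g_i)=g_i^2$, which equals $Q_i$ if $k_i=0$ and is below $k_i\mu^2$ otherwise.

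When the clock is running and reads $x$, the current gap has lasted $\epsilon a+x-a\geq\epsilon x$. Hence,
\begin{align}
Q^o+n\mu^2&\geq\sum_i\psi(s_i)+2\int_0^b\min\{\epsilon x,\mu\}\,dx\nonumber\\
&=\sum_i\psi(s_i)+2\mu b-r\mu^2.
\end{align}
Since $s_i\leq\epsilon n'\mu$ and $\epsilon n'\geq1$, we have $\psi(s_i)\geq s_i\min\{s_i,\mu\}\geq s_i^2/(\epsilon n')$. It follows that
\begin{align}\label{eq:clock}
b^2+\frac1\epsilon\sum_is_i^2\leq n'Q^o\leq n'W^o.
\end{align}

Next, we bound $\E[Q]$. The frozen periods contribute $\sum_is_i^2$. While the clock runs through $[0,b_0]$, we have $z\leq2\epsilon b_0$, which contributes at most $4\epsilon b_0^2$.

For a reading $x\geq b_0$, let $\zeta(x)$ be the distance from $x$ down to the set $\{b_0q^{j+U}:j\in\mathbb Z\}$. Then $\E[\zeta(x)]=\kappa x$. Consider a gap in which the clock runs from $a$ to $a+\Delta$. If $a<b_0$, then $z\leq\zeta(x)$ at all readings $x>b_0$ in this gap, because the request at level $b_0$ was made in the same gap.

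If $a\geq b_0$, write $\zeta(a)=a(1-e^{-\nu})$, where $\nu$ is uniform on $[0,\eta)$. The running time before the first request or the end of the gap is
\begin{align}
Y(\nu)=\min\{a(e^{\eta-\nu}-1),\Delta\}.
\end{align}
During this time, $z-\zeta=a(\epsilon-1+e^{-\nu})$, and afterwards $z=\zeta$. By \eqref{eq:par}, $6\epsilon\leq\frac12\min\{1,\eta\}$. Thus, for $\nu\leq6\epsilon$, we have $1-e^{-\nu}\geq\nu/2$ and
\begin{align}
1\geq\frac{e^{\eta-\nu}-1}{e^\eta-1}=e^{-\nu}\,\frac{1-e^{\nu-\eta}}{1-e^{-\eta}}\geq\frac14,
\end{align}
so $Y(0)/4\leq Y(\nu)\leq Y(0)$. For $\nu>6\epsilon$, we have $\epsilon-1+e^{-\nu}<0$. Therefore,
\begin{align}
&\int_0^\eta(\epsilon-1+e^{-\nu})Y(\nu)\,d\nu\nonumber\\
&\leq Y(0)\bigg[\int_0^{2\epsilon}\!\Big(\epsilon-\frac\nu2\Big)d\nu-\frac14\int_{2\epsilon}^{6\epsilon}\!\Big(\frac\nu2-\epsilon\Big)d\nu\bigg]=0.
\end{align}
In both cases, the expected integral of $z$ over the readings above $b_0$ is at most that of $\zeta$. Summing over the gaps,
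\begin{align}
\E[Q]\leq\sum_is_i^2+4\epsilon b_0^2+\kappa(b^2-b_0^2)_+.
\end{align}

If $b\geq b_0$, this is at most $\sum_is_i^2+\kappa b^2\leq\kappa n'W^o$ by \eqref{eq:clock}. If $b<b_0$, it is at most $\epsilon n'W^o+4\epsilon nW_0\leq\kappa n'W^o$. The result follows from \eqref{eq:par} and Lemma~\ref{lem:impl}.
\end{Proof}

\subsection{Offline Cost of a Single Blackout}
We now turn to lower bounds. We first make the remark on fair coins announced in the introduction. If the $\sigma(t)$ are independent fair bits and $\mathcal R$ is empty, then $\E[Q]\leq3T$. By Lemmas~\ref{lem:impl} and~\ref{lem:opt}, the resulting schedule has expected cost at most $7W_0$, while $W^o\geq W_0$. Hence, this distribution cannot give a lower bound above $7$, and we need long outages instead.

The \emph{blackout} of an interval $(a,a+B)\subseteq(0,T)$ is the sequence that equals $0$ exactly on the slots in this interval.

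\begin{lemma}\label{lem:black}
If $\rho\geq3$, every blackout of length $B$ satisfies
\begin{align}
W^o\leq\gamma\Big(W_0+\frac{B^2}n\Big),\qquad\gamma=\Big(1+\frac7{\sqrt\rho}\Big)^2.
\end{align}
\end{lemma}

\begin{Proof}
Take a grid that divides $[0,T]$ into $N$ intervals of lengths $D-1$ or $D$. By \eqref{eq:basic}, $3nD\leq T$. Thus, we can enclose the blackout in an interval $[a',a'+B']$ with endpoints on the grid and $3nD\leq B'\leq B+4nD$.

Send direct updates at the grid points nearest to $a'+jB'/n$, $1\leq j<n$, and cache updates at the other $T_2$ interior grid points. The direct updates divide $[a',a'+B']$ into parts with lengths in $[B'/n-D,B'/n+D]$. These lengths are at least $2D$, so no two direct updates are adjacent on the grid. Hence, the schedule is feasible, and the cached packet is never older than $2D$.

The slots outside $(a',a'+B']$ cost at most $W_0$, since each of their grid intervals starts at $0$ or with a cache update in an opening. Each part of $[a',a'+B']$ starts at $0$ or with an accepted packet. A part of length $y$ therefore costs at most $y(y+1+4D)$. Thus,
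\begin{align}
W^o\leq W_0+B'\Big(\frac{B'}n+6D\Big)\leq W_0+\frac{(B+7nD)^2}n.
\end{align}
The triangle inequality in the plane and \eqref{eq:basic} give $\sqrt{W^o}\leq\sqrt{W_0+B^2/n}+7\sqrt{W_0/\rho}$, which proves the lemma.
\end{Proof}

\subsection{Lower Bounds on the Competitive Ratio}
Against a blind policy, the adversary hides the position of a blackout.

\begin{lemma}\label{lem:blindlow}
We have $c_1\geq F_1-9$ and $c_2\geq F_2-8$.
\end{lemma}

\begin{Proof}
By \eqref{eq:Fbound}, we may assume $\rho\geq3$. Let $j$ attain $F_1$, so that $F_1\leq n/j$. The direct updates of a deterministic blind policy divide $[0,T]$ into $n$ intervals, some possibly empty. Group them into $\lceil n/j\rceil$ runs of at most $j$ consecutive intervals. Some run has length $B\geq jL/(1+j/n)$. Under the blackout of this run, the policy costs at least $B^2/j$. By Lemma~\ref{lem:black}, its ratio is at least
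\begin{align}
\frac{B^2/j}{\gamma(W_0+B^2/n)}&\geq\frac{F_1}{\gamma(1+j/n)^2}\nonumber\\
&\geq F_1\Big(1-\frac{14}{\sqrt\rho}-\frac{2j}n\Big)\geq F_1-9.
\end{align}

Next, let $x$ attain $F_2$, so that $F_2\leq n/x$. If $x\geq n$, there is nothing to prove. Otherwise, let $B=xL$ and $\ell=(T-B)/n=(1-x/n)L$. Black out $(a,a+B)$, where $a$ is uniform on $[0,T-B]$. Fix any schedule and $0<y<s<B$. By the union bound, the interval $[a+s-y,a+s]$ contains no direct update with probability at least $(1-y/\ell)_+$. By Lemma~\ref{lem:impl} and \eqref{eq:Phi}, the cost averaged over $a$ is at least
\begin{align}
\Phi_\ell(B)\geq(1-x/n)L^2f(x).
\end{align}
The same holds for a random schedule independent of $a$. Hence, for some $a$, the ratio is at least $F_2(1-x/n)/\gamma\geq F_2-8$.
\end{Proof}

Against a causal policy, the adversary hides the length of the blackout.

\begin{lemma}\label{lem:randlow}
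We have $c_4\geq F_4-O(1)$.
\end{lemma}

\begin{Proof}
Consider a randomized causal policy with ratio $c$. Run it on the all-zero sequence, let $z_0(x)$ be the time since the last direct update or time $0$, and let $Z(B)=2\int_0^Bz_0(x)\,dx$. Under the blackout of $(0,B)$, the policy takes the same actions before time $B$. Lemmas~\ref{lem:impl} and~\ref{lem:black} thus give $\E[Z(B)]\leq\frac{c\gamma}n(B^2+b_0^2)$ for all $B\leq T$. Integrating by parts,
\begin{align}
\E\bigg[\int_{b_0}^T\frac{z_0(x)}{x^2}dx\bigg]&\leq\frac{\E[Z(T)]}{2T^2}+\int_{b_0}^T\frac{\E[Z(x)]}{x^3}dx\nonumber\\
&\leq\frac{c\gamma}n\Big(H+\frac32\Big).
\end{align}

The direct updates divide $[b_0,T]$ into $n$ intervals of the form $[a,ae^y]$, some possibly empty, and the values $y$ sum to $H$. On such an interval, $z_0(x)\geq x-a$, so it contributes at least $y-1+e^{-y}$ to the integral on the left. By convexity, the integral is at least $n(h-1+e^{-h})=HF_4/n$. Therefore, $c\geq F_4H/(\gamma(H+\frac32))$. Since $F_4\leq H/2$ and $\gamma=1+O(e^{-H})$, this is $F_4-O(1)$.
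\end{Proof}

A deterministic causal policy can be attacked further. The adversary places its openings exactly on the direct updates of the policy, where they help the offline schedule but not the policy. This yields the extra term in $F_3$.

\begin{lemma}\label{lem:detlow}
We have $c_3\geq F_3-O(1)$.
\end{lemma}

\begin{Proof}
In this proof, we use the parameters
\begin{gather}
\eta=\frac{H-4}{n+2},\quad q=e^\eta,\quad\kappa=\kappa_3(\eta)=\frac{q-1}{q+1},\\
p=\Big\lfloor\frac{\ln(n\kappa)}\eta\Big\rfloor,\quad n'=n+p,\quad P=n'(1-q^{-1}).
\end{gather}
Then $h(1-O(1/M))\leq\eta\leq h$. By concavity and \eqref{eq:kappa}, $n\kappa\geq n\kappa_3(h)-O(1)$, and $n\kappa\geq M/6\geq8$ for large $M$. Also, $p\leq n\kappa/\eta\leq n/2$ and $P\geq n'\kappa\geq8$. Since $\kappa/\eta\geq\kappa_3(h)/h$,
\begin{align}
n'\kappa\geq n\kappa+\frac{\kappa_3(h)}h\ln\frac M6-1\geq F_3-O(1).
\end{align}
It remains to show that every deterministic causal policy has ratio $c\geq n'\kappa-\frac12$.

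First, we construct the adversarial sequences. Define $\sigma^*$ slot by slot, with $\sigma^*(t)=1$ exactly when the policy sends a direct update in slot $t$. The adversary can compute this sequence in advance. Let its gaps have lengths $x_1,\ldots,x_{n_0}$, where $n_0\leq n$. Put $x_i=0$ for all other integers $i$, and let $Z_m=\sum_{i\leq m}x_i^2$. For $1\leq m\leq n_0$, let $\sigma^m$ agree with $\sigma^*$ before time $x_1+\cdots+x_m$ and equal $1$ from then on. The policy costs at least $Z_m$ on $\sigma^m$.

Second, we bound the offline cost on $\sigma^m$. Let $\alpha_j=Pq^{-j}$ for $j\geq0$, so that $\sum_j\alpha_j=n'$. Let $I$ be the last index with $\alpha_I\geq1$. Then $I\geq p$, as $P\geq n\kappa$. We apply the standard systematic rounding. With $U$ uniform on $(0,1)$, let
\begin{align}
a_j=\Big\lfloor U+\sum_{i\leq j}\alpha_i\Big\rfloor-\Big\lfloor U+\sum_{i<j}\alpha_i\Big\rfloor,\qquad j\leq I,
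\end{align}
and let $a_j=1$ for $j>I$. For $j\leq I$, the variable $a_j$ equals $\lfloor\alpha_j\rfloor$ or $\lceil\alpha_j\rceil$ and has mean $\alpha_j$. Moreover, $\sum_j(a_j-1)\leq n'-I-1\leq n-1$. Thus, there are enough requests to split gap $m-j$ into $a_j$ equal pieces for every $j<m$.

We have $\omega_j:=\E[1/a_j]=\omega(\alpha_j)$, where the nonincreasing function $\omega$ equals $1$ on $(0,1]$ and interpolates $1/\alpha$ linearly between the positive integers. Let $d_0=\omega_0$ and $d_j=\omega_j-\omega_{j-1}\geq0$ for $j\geq1$. The remaining gaps of $\sigma^m$ have length $1$ and contribute at most $T\leq W_0/2$ to $Q$. Averaging Lemma~\ref{lem:impl} over $U$ gives
\begin{align}\label{eq:rec}
\frac{Z_m}c\leq\sum_{j\geq0}\omega_jx_{m-j}^2+6W_0=\sum_{j\geq0}d_jZ_{m-j}+6W_0.
\end{align}

Third, we estimate the weights. For an integer $k\geq1$ and $\alpha\in[k,k+1]$,
\begin{align}\label{eq:omega}
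0\leq\alpha\omega(\alpha)-1=\frac{(\alpha-k)(k+1-\alpha)}{k(k+1)}\leq\frac1{2\alpha^2}.
\end{align}
For $\alpha<1$, we have $\omega(\alpha)\leq1/\alpha$. Using $q^I\leq P$,
\begin{align}
\Gamma&:=\sum_{j\geq0}d_jq^{-2j}=(1-q^{-2})\sum_{j\geq0}\omega_jq^{-2j}\nonumber\\
&\leq(1-q^{-2})\bigg(\sum_{j\geq0}\frac{q^{-j}}P+\sum_{j=0}^I\frac{q^j}{2P^3}\bigg)\nonumber\\
&\leq\frac1{n'\kappa}\Big(1+\frac1{2P}\Big).
\end{align}
Hence, $1/\Gamma\geq n'\kappa-\frac12$. Next, let $J_0=\lceil1/\eta\rceil$ and $J=2J_0$. We have $\alpha_{J_0-1}\geq P/e$ and $\alpha_J\leq P/e^2$, where $P/e^2>1$. By \eqref{eq:omega}, $\omega_{J_0-1}\leq3e/(2P)$ and $\omega_J\geq e^2/P$. Keeping only the terms with $j\geq J_0$,
\begin{align}\label{eq:slack}
\sum_{j=0}^Jd_j(1-q^{-2j})\geq(1-e^{-2})\frac{e^2-3e/2}P>\frac2P.
\end{align}

Finally, suppose that $c\leq1/\Gamma$. Let $K=3PW_0$, and let $m$ maximize $(Z_m+K)q^{-2m}$ over $-J\leq m\leq n_0$. Assume $m\geq1$. Whenever $0\leq j\leq m+J$, maximality gives
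\begin{align}
Z_{m-j}\leq q^{-2j}Z_m-K(1-q^{-2j}),
\end{align}
and $Z_{m-j}=0$ for larger $j$. By \eqref{eq:slack},
\begin{align}
\sum_{j\geq0}d_jZ_{m-j}<\Gamma Z_m-\frac{2K}P\leq\frac{Z_m}c-6W_0,
\end{align}
which contradicts \eqref{eq:rec}. Thus, $m\leq0$, and the maximum is $Kq^{2J}$. Consequently, $Z_i\leq Kq^{2J+2i}$ for $1\leq i\leq n$. Summing by parts,
\begin{align}
\sum_{i=1}^n\frac{x_i^2}{q^i}=\frac{Z_n}{q^n}+(1-q^{-1})\sum_{i=1}^{n-1}\frac{Z_i}{q^i}\leq2Kq^{2J+n}.
\end{align}
Now, Cauchy--Schwarz, $n'\leq3n/2$ and $q^{2J}\leq e^4q^4$ give
\begin{align}
T^2&\leq\sum_{i=1}^nq^i\sum_{i=1}^n\frac{x_i^2}{q^i}\leq6n'W_0q^{2n+2J}\nonumber\\
&\leq9e^4nW_0e^{2H-8}=9e^{-4}T^2,
\end{align}
which is impossible. Therefore, $c>1/\Gamma\geq n'\kappa-\frac12$.
\end{Proof}

Lemmas~\ref{lem:blindup}--\ref{lem:randup} and~\ref{lem:blindlow}--\ref{lem:detlow} together prove Theorem~\ref{thm:main}.

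\section{Conclusion}
We determined the optimal competitive ratio of age-based cache updating under timestomping up to an absolute additive constant, for all parameters satisfying \eqref{eq:assume}. Periodic cache updates limit the damage from forged timestamps, and the remaining difficulty is to place the direct updates when the adversary withholds packets. Without feedback, periodic direct updates are optimal up to an additive constant, and the ratio has order $\min\{T_1,\sqrt{T_2/T_1}\}$. With feedback, geometric thresholds are optimal in the same sense, and the order is $\min\{T_1,\ln(T_2/T_1)\}$. We leave open the exact additive terms, which matter when $T_1$ or $T_2/T_1$ is small, and the case of delayed or noisy feedback.

\begin{thebibliography}{99}
\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.}, 39(5):1183--1210, 2021.

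\bibitem{source}
S.~Banerjee, P.~Kaswan, and S.~Ulukus. Age-based cache updating under timestomping. arXiv:2307.09443.

\bibitem{gossip1}
P.~Kaswan and S.~Ulukus. Susceptibility of age of gossip to timestomping. arXiv:2205.08510.

\bibitem{gossip2}
P.~Kaswan and S.~Ulukus. Timestomping vulnerability of age-sensitive gossip networks. arXiv:2212.14421.

\bibitem{fundamental}
S.~Banerjee, R.~Bhattacharjee, and A.~Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. In \emph{IEEE ISIT}, 2020.

\bibitem{tseng}
Y.-H. Tseng and Y.-P. Hsu. Online energy-efficient scheduling for timely information downloads in mobile networks. In \emph{IEEE ISIT}, 2019.

\bibitem{liu}
Z.~Liu, K.~Zhang, B.~Li, Y.~Sun, Y.~T. Hou, and B.~Ji. Learning-augmented online minimization of age of information and transmission costs. arXiv:2403.02573.

\bibitem{hsu}
Y.-P. Hsu and Y.-H. Tseng. Timely information updating for mobile devices without and with ML advice. arXiv:2512.17381.

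\bibitem{lin}
Q.~Lin, J.~Su, and M.~Chen. Competitive online age-of-information optimization for energy harvesting systems. In \emph{IEEE INFOCOM}, 2024.

\bibitem{beck}
A.~Beck and D.~J. Newman. Yet more on the linear search problem. \emph{Israel J. Math.}, 8:419--429, 1970.

\bibitem{doubling}
M.~Chrobak and C.~Kenyon-Mathieu. SIGACT news online algorithms column 10: Competitiveness via doubling. \emph{ACM SIGACT News}, 37(4), 2006.

\bibitem{yao}
A.~C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In \emph{IEEE FOCS}, 1977.

\bibitem{horizon}
S.~R. Balseiro, C.~Kroer, and R.~Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606.
\end{thebibliography}

\end{document}
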